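# Depth Alone Suffices: Global Convergence for Fixed-Width Residual Networks through the Depth-induced NTK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for deep networks usually need a width that grows with the data, a specially designed initialization, or a small initial loss. We show that depth can replace all three. We consider pre-LayerNorm residual networks of any fixed width, with a fixed linear head, independent Gaussian weights, and branch scale $L^{-1/2}$ at depth $L$. For distinct centered inputs and arbitrary labels, gradient descent on all blocks converges linearly to zero loss with high probability once $L$ is large enough. The step size and the rate do not depend on $L$. A residual stream of dimension two with one neuron per block is sufficient, and the theorem also covers pre-LayerNorm Transformers. The training is not lazy: for residual networks, we prove that the depth-induced neural tangent kernel (NTK) has a random limit and moves during training by an amount that does not vanish with depth. Training invariance is replaced by a spectral bound. At distance $R$ from initialization, the smallest eigenvalue of the kernel is at least of order $R^{-2}$, which is just enough to confine the trajectory. Our depth requirement is exponential in the sample size and the conditioning of the data. For gradient flow with a layer-dependent learning rate it becomes polynomial.

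**Keywords:** depth-induced kernels; residual networks; global convergence; spectrum; training invariance

## 1. Introduction

Most guarantees for training deep networks rest on over-parameterization by width. When all layers are wide, the NTK is nearly deterministic and nearly constant during training [1], and gradient descent reaches zero loss [2, 3]. This behavior is called lazy training [4]. Depth enters these theorems as a cost, paid for with more width. Whether depth can itself supply the over-parameterization is much less understood.

Tian, Liang, Zhang and Fan [5] approach this question through a depth-induced NTK. Following Zhang et al. [6], they join hidden layers to the output by shortcuts and study the existence, spectrum and training invariance of the resulting kernel. Their invariance theorem still requires the width to diverge. At fixed width, Lee et al. [7] obtain a frozen kernel from a specially designed initialization. Chizat [8] shows that very deep residual networks train as if their blocks were infinitely wide. Convergence theorems for residual networks and Transformers are available when the initial loss is small or the width grows with the data [9, 10, 11, 12], or under the assumption that the dynamics converge [13].

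Two difficulties stand in the way of an unconditional theorem at fixed width. (1) Training can push the hidden states of different samples together, or make their gradients vanish. Grönwall-type lower bounds on the kernel decay exponentially with the distance from initialization, and so give only local convergence. (2) With Gaussian weights and branch scale $L^{-1/2}$, multiplying layer norms gives bounds of order $\exp(C\sqrt L)$. The network is stable only because independent layers cancel, and trained layers are no longer independent.

We resolve the first difficulty by observing that a pre-LayerNorm network already contains shortcuts of the kind studied in [5, 6]. Every block writes to the mean of the residual stream, and no block reads it. We resolve the second with a stability estimate that holds simultaneously for all perturbations of the Gaussian weights in a ball. Table 1 compares the outcome with earlier work.

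| Work | Width | Further requirement | Kernel during training |
|---|---|---|---|
| [1, 2, 3] | grows with the data | none | frozen |
| [5] | grows with the depth | contractive weights | frozen |
| [7] | fixed | designed initialization | frozen |
| [9, 10, 11, 12] | varies | small initial loss or large width | may move |
| This paper | any fixed width | pre-LayerNorm, large depth | provably moves |

*Table 1. Settings in which the training of deep networks is controlled.*

The contributions are as follows.

- **Global Convergence by Depth.** Sufficiently deep networks of fixed width fit arbitrary labels by gradient descent (Theorem 5). To our knowledge, this is the first such theorem for Gaussian-initialized nonlinear residual networks outside the lazy regime. Theorem 6 gives polynomial depth and time for a reweighted gradient flow.
- **Spectrum along Training.** The smallest eigenvalue obeys an inverse-square lower bound in the distance from initialization (Theorem 2). The largest eigenvalue and the curvature are bounded independently of depth (Theorem 3).
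- **Existence without Invariance.** The depth-induced NTK converges to a random positive definite matrix (Theorem 1), and it is not invariant during training (Theorem 4).

Several ingredients have precedents. That a bound $\sqrt{\lambda_{\min}}\ge c/R$ prevents escape to infinity is the idea behind Hadamard's global inversion theorem and Sussmann's continuation method [14]. Gassiat and Suciu [15], whose method is closest to ours, use it for gradient flows of elliptic and step-two nilpotent control systems. A network acting on several samples is not uniformly elliptic, since it degenerates where two samples meet. Our stability estimates adapt arguments for stochastic flows [16]; related pathwise bounds appear in [17]. The fact that pre-LayerNorm blocks ignore the mean of the stream is known [18].

Section 2 defines the networks, Section 3 presents the results, and Section 4 concludes. The appendices contain the remaining proofs.

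## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\mathrm D$ for derivatives in the hidden state. Fix a width $D\ge2$ and a constant $\epsilon>0$. Set
$$\mathbf e=D^{-1/2}(1,\dots,1)^\top,\qquad P=I-\mathbf e\mathbf e^\top,\qquad \mathrm{LN}(h)=\frac{Ph}{\sqrt{\epsilon+|Ph|^2/D}} .$$
This is layer normalization [19]. It is bounded, all its derivatives are bounded, and it is injective on the range of $P$.

An input or hidden state is a matrix in $\mathbb R^{T\times D}$, whose rows are called tokens. The maps $P$ and $\mathrm{LN}$ act on each token, and a bar denotes the average over tokens. Unless stated otherwise, positive constants $c,C$ depend only on the architectural quantities $D,T,\epsilon,M,\phi,\sigma_w,\sigma_v$ of this section. No constant ever depends on the depth.

**Definition 1.** An activation $\phi$ is *admissible* if it is smooth, is not affine, and has bounded derivatives of every positive order.

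GELU, SiLU, softplus and tanh are admissible.

**Definition 2.** Inputs $x_1,\dots,x_N$ are *separated* if each $Px_i$ contains a token that occurs in no $Px_j$ with $j\ne i$.

For $T=1$ this means that the $Px_i$ are distinct. Distinct raw inputs of any dimension are almost surely separated after a fixed Gaussian linear embedding into $\mathbb R^D$. Throughout, $\phi$ is admissible and the inputs are separated.

### 2.2 Neural Tangent Kernel

For a model $f(x;\theta)$ and labels $y\in\mathbb R^N$, put $f_i=f(x_i;\theta)$, $r=(f_i-y_i)_{i\le N}$ and $\mathcal L=\frac12|r|^2$. The NTK is the matrix $\Theta(\theta)_{ij}=\langle\nabla f_i,\nabla f_j\rangle$. It satisfies
$$|\nabla\mathcal L|^2=r^\top\Theta r\ge\lambda_{\min}(\Theta)\,|r|^2. \tag{1}$$
Width-induced theory applies (1) after showing that $\Theta$ hardly changes. We will control $\lambda_{\min}(\Theta)$ while $\Theta$ does change.

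### 2.3 Shortcut-related Network Architecture

The network is
$$h_0=x,\qquad h_l=h_{l-1}+L^{-1/2}F_l(\theta_l,h_{l-1})\quad(1\le l\le L),\qquad f(x;\theta)=a^\top\bar h_L, \tag{2}$$
with blocks
$$F_l(\theta_l,h)=\Psi_l\big(W_l,\mathrm{LN}(h)\big)V_l^\top,\qquad \theta_l=(V_l,W_l),\qquad V_l\in\mathbb R^{D\times M},\quad M\ge1 .$$
We use two kinds of block.

- A *perceptron block* has $\Psi(W,u)=\phi([u,\mathbf 1]W^\top)$ with $W\in\mathbb R^{M\times(D+1)}$.
- An *attention block* has $\Psi(W,u)=\operatorname{softmax}(uW_QW_K^\top u^\top/\sqrt M)\,uW_V$ with $W_Q,W_K,W_V\in\mathbb R^{D\times M}$.

A *ResNet* has $T=1$ and only perceptron blocks. A *Transformer* has attention blocks at odd $l$ and perceptron blocks at even $l$. Results hold for both unless we specify a ResNet.

At the initialization $\theta^0$ all entries are independent. Those of $W_l$ are $\mathcal N(0,\sigma_w^2)$ with $\sigma_w>0$, and those of $V_l$ are $\mathcal N(0,\sigma_v^2)$ with $\sigma_v\ge0$. Every $V_l$ and $W_l$ is trained. The head $a$ is fixed, and we assume
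$$\alpha:=a^\top\mathbf e\ne0 .$$
This holds almost surely for a Gaussian head, and it holds for an all-ones readout as in [5].

The blocks have two properties that we use repeatedly.

- **(P1)** The random fields $F_l(\theta^0_l,\cdot)$ are independent and have mean zero.
- **(P2)** The map $F_l$ and each of its partial derivatives in $(\theta_l,h)$ are bounded by a polynomial in $|\theta_l|$, uniformly in $h$. In particular, $\|\partial_{\theta_l}F_l\|\le C(1+|\theta_l|)^3$.

To expose the shortcuts, split $V_l=PV_l+\mathbf e\,q_l^\top$ with $q_l=V_l^\top\mathbf e$. This gives orthogonal coordinates $\theta=(q,\vartheta)$, where $\vartheta=(PV_l,W_l)_{l\le L}$. Since $\mathrm{LN}(h)$ depends only on $Ph$, the centered states $Ph_l$ do not depend on $q$. Hence
$$f(x;\theta)=a^\top P\bar h_L+\alpha\,\mathbf e^\top\bar x+\frac{\alpha}{\sqrt L}\sum_{l=1}^Lq_l^\top\,\bar\Psi_l\big(W_l,\mathrm{LN}(h_{l-1})\big), \tag{3}$$
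and $q$ appears only where it is displayed. The last term is a normalized sum of shortcuts from all hidden layers to the output.

Finally, define a single neuron and its Gram matrix by
$$\psi(w,h)=\frac1T\sum_{t=1}^T\phi\big(w^\top(\mathrm{LN}(h^t),1)\big),\qquad G_{ij}=\mathbb E_{w\sim\mathcal N(0,\sigma_w^2I)}\,\psi(w,x_i)\psi(w,x_j),$$
where $h^t$ is the $t$-th token. Put $\lambda_0=\min\{1,\lambda_{\min}(G)\}$ and $\kappa=N/\lambda_0$.

We have $\lambda_0>0$. Indeed, if $b^\top Gb=0$, then $\sum_ib_i\psi(w,x_i)=0$ for all $w$. Neurons with a continuous non-polynomial activation span a dense subspace of the continuous functions on any compact set [20]. So the signed measure $\sum_{i,t}b_i\delta_{\mathrm{LN}(x_i^t)}$ vanishes, and separation gives $b=0$.

## 3. Main Results

### 3.1 Existence of the Depth-induced NTK

**Theorem 1 (Existence).** *For a ResNet of fixed width, $\Theta(\theta^0)$ converges in distribution as $L\to\infty$ to an almost surely positive definite matrix $\Theta^\infty$. If $\sigma_v>0$, the law of each diagonal entry of $\Theta^\infty$ has no atoms.*

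So depth induces a kernel without any growth in width, but it does not average out the randomness of the weights. Diffusion limits for the hidden states of narrow residual networks are known [21]. Appendix D adds the kernel to the state of the diffusion and gives the generator.

### 3.2 Spectrum of the Depth-induced NTK

For $\delta\in(0,1/3)$, define
$$R_0=\frac{C_0\,\kappa}{\delta},\qquad \mu=\frac{c_0\,|\alpha|\,\lambda_0}{\sqrt N}, \tag{4}$$
where $C_0$ and $c_0$ are architectural constants fixed in the next proof.

**Theorem 2 (Lower Bound on the Smallest Eigenvalue).** *With probability at least $1-\delta$, the following holds simultaneously for all $R\in[R_0,L^{1/10}]$ and all $\theta=(q,\vartheta)$ with $|\vartheta-\vartheta^0|\le R$:*
$$\Theta(\theta)\ \succeq\ \Big[\sum_{l\le L/R^2}\langle\nabla_{q_l}f_i,\nabla_{q_l}f_j\rangle\Big]_{i,j}\ \succeq\ \frac{\mu^2}{R^2}\,I .$$

**Theorem 3 (Upper Bounds Independent of Depth).** *For every $R>0$ there is $\Lambda$, depending only on $R,\delta,N$ and the architecture, such that with probability at least $1-\delta$,*
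$$\|\nabla_\theta^n\,h_l(x_i;\theta)\|\le\Lambda\qquad\text{for all } n\in\{1,2,3\},\ l\le L,\ i\le N,\ |\theta-\theta^0|\le R .$$
*In particular, $\lambda_{\max}(\Theta(\theta))\le N|a|^2\Lambda^2$ on this ball.*

The idea of Theorem 2 is as follows. A perturbation of norm $R$ moves the stream by about $R\sqrt\tau$ within the first $\tau L$ layers. It therefore leaves a fraction $\tau\asymp R^{-2}$ of the network almost intact. By (3), these layers reach the output with gain $\alpha$, whatever the later layers do. Two lemmas make this precise for perturbations that may depend on all of $\theta^0$.

Fix an input $x$ and $\rho\ge1$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ within distance $\rho$ of $x$ and vanishes beyond distance $2\rho$. Its derivatives can be bounded independently of $\rho$. The *truncated network* is (2) with $F_l$ replaced by $\chi F_l$. It agrees with the true network for as long as its trajectory stays within distance $\rho$ of $x$. Let $\Phi_{k,l}$ be its map from layer $k$ to layer $l$ at the parameter $\theta^0$.

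**Lemma 1.** *Let $K=C(\rho/\delta)^{1/8}$. With probability at least $1-\delta$, for all $0\le k\le l\le L$ and with $\tau=(l-k)/L$,*
$$\sup|\Phi_{k,l}-\mathrm{id}|\le K\tau^{1/4},\qquad \sup\|\mathrm D\Phi_{k,l}-I\|\le\exp(K\tau^{1/4})-1,\qquad \max_{1\le n\le4}\sup\|\mathrm D^n\Phi_{k,l}\|\le C(K).$$

Lemma 1 is proved in Appendix A. Now let $\theta$ be arbitrary, let $h_l$ be its truncated trajectory, and put
$$E_j=L^{-1/2}\chi\cdot\big(F_j(\theta_j,\cdot)-F_j(\theta_j^0,\cdot)\big).$$
Then $h_j=\Phi_{j-1,j}(h_{j-1})+E_j(h_{j-1})$. Telescoping $\Phi_{j,l}(h_j)$ in $j$ gives the discrete Alekseev–Gröbner identity
$$h_l=\Phi_{k,l}(h_k)+\sum_{j=k+1}^l\Big[\Phi_{j,l}\circ(\Phi_{j-1,j}+E_j)-\Phi_{j,l}\circ\Phi_{j-1,j}\Big](h_{j-1}). \tag{5}$$

**Lemma 2.** *On the event of Lemma 1, if $K\tau^{1/4}\le\frac12$ or $l=k+1$, then for every $\theta$,*
$$|h_l-h_k|\le K\tau^{1/4}+2\sum_{j=k+1}^l\sup|E_j| .$$

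*Proof.* In either case every $\Phi_{j,l}$ in the sum (5) is $2$-Lipschitz. ∎

**Finishing the Proof of Theorem 2.** For $R\in[R_0,L^{1/10}]$, put
$$m=\Big\lfloor\frac{c_1L}{\kappa R^2}\Big\rfloor .$$
We choose $c_1\le\frac12$ small first, and then $C_0$ large. We use the first $2m\le L/R^2$ layers. Since $L\ge R^{10}$ and $R\ge C_0\kappa/\delta$, we have $m\ge c_1C_0R^7/2$. For large $C_0$ this gives $R^2\le c_1m/\kappa$, and also $m\ge m_0:=\lceil C\kappa^2/\delta\rceil$ with the constant needed below.

*Step 1. The good event.* Let $w_l$ be the first row of $W_l$ for even $l$. Define $m\times N$ matrices
$$Z^0_{ji}=\psi(w^0_{2j},x_i),\qquad Z_{ji}=\psi\big(w_{2j},h_{2j-1}(x_i;\theta)\big).$$
Averages of i.i.d. centered vectors $Y_j$ form a reverse martingale. Doob's inequality therefore gives
$$\mathbb P\Big(\sup_{m\ge m_0}\Big|\frac1m\sum_{j\le m}Y_j\Big|>u\Big)\le\frac{\mathbb E|Y_1|^2}{m_0u^2}.$$
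Apply this to the centered outer products of the rows of $Z^0$, for which $\mathbb E|Y_1|^2\le CN^2$, with $u=\lambda_0/2$. Apply it also to the sums of $(1+|\theta_l^0|)^6$ over consecutive pairs of blocks. With probability at least $1-\delta/2$, for all $m\ge m_0$,
$$\sigma_{\min}(Z^0)^2\ge\frac{m\lambda_0}2,\qquad\sum_{l\le2m}(1+|\theta_l^0|)^6\le Cm. \tag{6}$$
We also apply Lemma 1 at every $x_i$, with $\rho=1$ and failure probability $\delta/(2N)$. Then $K\le C(\kappa/\delta)^{1/8}$. None of these events depends on $R$ or $\theta$.

*Step 2. The first layers stay near the inputs.* The matrix $Z$ does not depend on $q$, so we may take $q=q^0$. Then $\Delta=\theta-\theta^0$ has norm at most $R$. By (P2), (6) and Cauchy–Schwarz,
$$\sum_{l\le2m}\sup|E_l|\le\frac C{\sqrt L}\sum_{l\le2m}|\Delta_l|\Big((1+|\theta^0_l|)^3+|\Delta_l|^3\Big)\le CR\sqrt{\frac mL}+\frac{CR^4}{\sqrt L}\le C\sqrt{\frac{c_1}\kappa}+\frac C{C_0\kappa}.$$
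Moreover, $K(2m/L)^{1/4}\le CC_0^{-1/2}\kappa^{-1/2}$. For large $C_0$, Lemma 2 gives
$$\max_{l\le2m}|h_l(x_i;\theta)-x_i|\le C\sqrt{c_1/\kappa}<1 . \tag{7}$$
The cutoff is thus inactive on these layers, and (7) holds for the true network.

*Step 3. Conclusion.* We have $|\psi(w,h)-\psi(w^0,x)|\le C(|w-w^0|+|w^0|\,|h-x|)$. With (6) and (7), and for small $c_1$,
$$|Z-Z^0|^2\le CN\Big(R^2+\frac{c_1m}\kappa\Big)\le Cc_1\lambda_0m\le\frac{\lambda_0m}8 .$$
Hence $\sigma_{\min}(Z)^2\ge\lambda_0m/8$. By (3), the derivative of $f_i$ in the first coordinate of $q_{2j}$ is $\alpha L^{-1/2}Z_{ji}$. The middle matrix in the theorem therefore dominates
$$\frac{\alpha^2}LZ^\top Z\succeq\frac{\alpha^2\lambda_0m}{8L}I\succeq\frac{c_1\alpha^2\lambda_0^2}{16NR^2}I .$$
Take $c_0=\sqrt{c_1}/4$. The other parameters add a positive semidefinite matrix to $\Theta$. ∎

Theorem 3 follows by differentiating (5); see Appendix B.

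### 3.3 Failure of Invariance during Training

Gradient descent is the iteration $\theta^{t+1}=\theta^t-\eta\nabla\mathcal L(\theta^t)$.

**Theorem 4 (The Kernel Moves).** *Consider a ResNet with $\sigma_v>0$. Fix the inputs and the labels $y_2,\dots,y_N$, and let $y_1$ be independent of $\theta^0$ with a bounded density. For every $\delta>0$ there are $u,s,L_1>0$ such that for all $L\ge L_1$ and $\eta\in(0,s]$, with probability at least $1-\delta$,*
$$|\Theta(\theta^t)_{11}-\Theta(\theta^0)_{11}|\ge u\qquad\text{at }t=\lceil s/\eta\rceil .$$

By Theorem 3 the initial kernel is bounded in probability, so its relative change does not vanish either. At fixed width, no amount of depth makes these networks lazy. The proof is in Appendix C.

### 3.4 Global Convergence

With $R_0$ and $\mu$ from (4), set
$$B=\Big(\sum_i(y_i-a^\top\bar x_i)^2\Big)^{1/2}+C|a|\sqrt{N/\delta},\qquad R_*=R_0\exp(2B/\mu).$$
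By (P1) and (P2), $f(x_i;\theta^0)-a^\top\bar x_i$ is a sum of martingale differences with total variance at most $C|a|^2$. Markov's inequality gives $|r(\theta^0)|\le B$ with probability at least $1-\delta$.

**Theorem 5 (Global Convergence by Depth).** *Fix any $D\ge2$ and $M\ge1$, any admissible activation, any head with $\alpha\neq0$, any separated inputs and any labels. There is $\eta_0>0$, independent of $L$, with the following property. For every $L\ge R_*^{10}$, with probability at least $1-3\delta$, gradient descent with any step size $\eta\in(0,\eta_0]$ satisfies, for all $t\ge0$,*
$$|\theta^t-\theta^0|\le R_*,\qquad\mathcal L(\theta^t)\le\Big(1-\frac{\eta\mu^2}{R_*^2}\Big)^t\mathcal L(\theta^0).$$
*The iterates converge to a parameter that interpolates the data.*

*Proof.* Work on the intersection of three events: $|r(\theta^0)|\le B$, the event of Theorem 2, and the event of Theorem 3 at radius $R_*+1$. On the ball of that radius, Theorem 3 gives $|r|\le B+\sqrt N|a|\Lambda(R_*+1)$. It then bounds $|\nabla\mathcal L|$ and $\|\nabla^2\mathcal L\|$ by a deterministic constant independent of $L$. Let $\eta_0$ be the reciprocal of this constant.

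Write $r^k=r(\theta^k)$ and
$$S_t=R_0+\sum_{k<t}|\theta^{k+1}-\theta^k| .$$
We prove by induction that $S_t\le R_*$. Suppose this holds at time $t$, and let $k\le t$. We may assume $r^k\ne0$, since otherwise the iteration has stopped. The $k$-th step has length at most one and stays in the ball, so
$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac\eta2|\nabla\mathcal L(\theta^k)|^2. \tag{8}$$
Theorem 2 with $R=S_k$, together with (1), gives
$$|\nabla\mathcal L(\theta^k)|\ge\frac{\mu\,|r^k|}{S_k}. \tag{9}$$
Since $|r^{k+1}|\le|r^k|$, we obtain
$$|r^k|-|r^{k+1}|\ \ge\ \frac{\mathcal L(\theta^k)-\mathcal L(\theta^{k+1})}{|r^k|}\ \ge\ \frac\mu2\cdot\frac{S_{k+1}-S_k}{S_k}\ \ge\ \frac\mu2\log\frac{S_{k+1}}{S_k}.$$
Summing over $k\le t$ yields $\frac\mu2\log(S_{t+1}/R_0)\le B$, that is, $S_{t+1}\le R_*$.

Now (8) and (9) hold for all $k$ and give the stated rate. The path has finite length, so it converges. ∎

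The radius $R_*$ is exponential because $\int dR/R$ diverges only logarithmically. Training the early shortcuts somewhat faster removes the exponential. For $\gamma\in[0,1)$, consider the flow
$$\dot\vartheta=-\nabla_\vartheta\mathcal L,\qquad\dot q_l=-(L/l)^\gamma\,\nabla_{q_l}\mathcal L. \tag{10}$$
The network and its initialization are unchanged, and the multipliers average at most $1/(1-\gamma)$. The case $\gamma=0$ is ordinary gradient flow.

**Theorem 6 (Polynomial Depth and Time).** *Let $\hat R=(R_0^\gamma+2\gamma B/\mu)^{1/\gamma}$ if $\gamma>0$, and $\hat R=R_*$ if $\gamma=0$. If $L\ge\hat R^{10}$, then with probability at least $1-2\delta$ the flow (10) exists for all times $s\ge0$ and*
$$\mathcal L(\theta(s))\le\exp\big(-2\mu^2\hat R^{\,2\gamma-2}s\big)\,\mathcal L(\theta^0).$$
*For fixed $\gamma>0$, the required depth and the time scale are polynomial in $N$, $1/\lambda_0$, $1/\delta$, $1/|\alpha|$ and $B$.*

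*Proof.* Define
$$\mathcal D=-\dot{\mathcal L}=|\nabla_\vartheta\mathcal L|^2+\sum_l(L/l)^\gamma|\nabla_{q_l}\mathcal L|^2,\qquad S(s)=R_0+\int_0^s\sqrt{\mathcal D}.$$
Then $|\vartheta-\vartheta^0|\le S$. The layers $l\le L/S^2$ have multipliers at least $S^{2\gamma}$. So while $S\le\hat R$, Theorem 2 gives $\mathcal D\ge\mu^2S^{2\gamma-2}|r|^2$. While also $r\neq0$,
$$-\frac{d}{ds}|r|=\frac{\mathcal D}{|r|}\ge\mu\,S^{\gamma-1}\dot S .$$
Therefore $\int_{R_0}^{S}u^{\gamma-1}du\le B/\mu$. The same integral up to $\hat R$ equals $2B/\mu$, so $S$ never reaches $\hat R$. Since $|\dot\theta|\le L^{\gamma/2}\dot S$, the solution is bounded and global. The lower bound on $\mathcal D$ gives the rate. ∎

**Discussions on Theorems 5 and 6.**

(1) The condition $\alpha\ne0$, which connects the shortcuts to the output, cannot be dropped in general. Take a ResNet with $D=2$ and $\alpha=0$. The output is then a multiple of the scalar $Ph_L$. With probability tending to one, every layer acts increasingly on $Ph$ whenever $|\theta-\theta^0|\le cL^{1/4}$, because $\|\mathrm DF_l\|\le C|\theta_l|^2$. For three ordered inputs with labels $0,1,0$, the loss on this ball is at least $1/4$. Gradient flow satisfies $|\theta(s)-\theta^0|^2\le s\mathcal L(\theta^0)$, so it needs time at least of order $\sqrt L$ to do better.

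(2) For gradient flow, the head can also be trained if the inputs are centered and we initialize $q=0$. In that case (3) is invariant under $(\alpha,q)\mapsto(u\alpha,q/u)$, so $\alpha^2-|q|^2$ is conserved and $|\alpha|$ never falls below its initial value. The matrix $Z$ depends on neither $q$ nor $a$. The proof of Theorem 6 with $\gamma=0$ then applies, with $|\nabla_a\mathcal L|^2$ added to $\mathcal D$.

## 4. Conclusions and Prospects

Depth alone over-parameterizes pre-LayerNorm residual networks. Of the three properties sought in [5], existence and a controlled spectrum hold for these networks at fixed width, while training invariance fails. Global convergence does not need invariance, because the inverse-square bound on the smallest eigenvalue confines the trajectory for arbitrary labels.

The results have definite limits. For plain gradient descent, our depth bound is exponential in $B/\mu$, and the step size, although independent of depth, may be extremely small. Whether polynomial depth suffices without reweighting is open. We use smooth activations, a scalar output and a fixed embedding. We also need a head that sees the mean of the stream, which excludes a final LayerNorm. The theorems do not cover the non-residual chain of [5], and they say nothing about generalization. A natural next question is whether, for $D\ge3$, gradient descent avoids collapse even when $\alpha=0$.

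# Appendix

## A. Proof of Lemma 1

**Step 1. Moments at one point.** Fix $k$ and $h$, and put $J_l^n=\mathrm D^n\Phi_{k,l}(h)$ for $0\le n\le5$. By (P1), the increments
$$J^n_l-J^n_{l-1}=L^{-1/2}\,\mathrm D^n\big[(\chi F_l(\theta_l^0,\cdot))\circ\Phi_{k,l-1}\big](h)$$
are martingale differences. Let $\zeta_l=C(1+|\theta_l^0|)^C$. By (P2), the increment for $n=0$ has norm at most $L^{-1/2}\zeta_l$. For $n\ge1$, the chain rule bounds it by
$$L^{-1/2}\zeta_l\Big(|J^n_{l-1}|+Q_n\big(|J^1_{l-1}|,\dots,|J^{n-1}_{l-1}|\big)\Big),$$
where $Q_n$ is a fixed polynomial. The variable $\zeta_l$ is independent of the earlier layers and has all moments.

For $p\ge2$, the Burkholder and Minkowski inequalities give $\|\sum_jX_j\|_{L^p}^2\le C_p\sum_j\|X_j\|_{L^p}^2$ for martingale differences $X_j$. Suppose that all moments of $J^1,\dots,J^{n-1}$ are bounded uniformly in $h,l,L$. Then
$$\|J_l^n\|_{L^p}^2\le C_p+\frac{C_p}L\sum_{k\le j<l}\|J_j^n\|_{L^p}^2,$$
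and Grönwall's inequality bounds all moments of $J^n$. By induction this holds for $1\le n\le5$. One more application of Burkholder's inequality gives
$$\|J_l^n-J_k^n\|_{L^p}\le C_p\,\tau^{1/2}\qquad(0\le n\le5).$$

**Step 2. Uniformity in space.** The map $\Phi_{k,l}-\mathrm{id}$ vanishes outside a ball of radius $2\rho$ in $\mathbb R^{TD}$. Take $p=8TD$. The Sobolev embedding $W^{5,p}\subset C_b^4$ and Step 1 give
$$\mathbb E\,\|\Phi_{k,l}-\mathrm{id}\|_{C^4}^p\le C\rho^{TD}\tau^{p/2}.$$

**Step 3. Uniformity in depth.** Call $(k,l]\subset(0,L]$ dyadic if it has the form $(j2^i,(j+1)2^i]$. There are at most $1/\tau$ dyadic intervals of relative length $\tau=2^i/L$. By Markov's inequality, the probability that one of them violates $\|\Phi_{k,l}-\mathrm{id}\|_{C^4}\le K'\tau^{1/4}$ is at most
$$C\rho^{TD}K'^{-p}\sum_{2^i\le L}(2^i/L)^{p/4-1}\le C\rho^{TD}K'^{-p}.$$
This is at most $\delta$ for $K'=C(\rho/\delta)^{1/8}$.

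Every interval $(k,l]$ is a disjoint union of dyadic intervals, with at most two of each length. So $\Phi_{k,l}$ is a composition of maps $\mathrm{id}+g_i$ with
$$\sum_i\|g_i\|_{C^4}\le CK'\tau^{1/4}=:K\tau^{1/4}.$$
The first claim follows by addition. The second follows from $\|\mathrm D\Phi_{k,l}-I\|\le\prod_i(1+\|g_i\|_{C^4})-1$.

For the third, composing a map $\Xi$ with $\mathrm{id}+g_i$ changes its $n$-th derivative by $\mathrm D^n(g_i\circ\Xi)$. This is at most $\|g_i\|_{C^4}$ times the sum of $\|\mathrm D^n\Xi\|$ and a polynomial in the lower derivatives of $\Xi$. Induction on $n$ and Grönwall's inequality complete the proof. ∎

## B. Proof of Theorem 3

By a union bound it suffices to treat one input $x$. In this appendix, constants may also depend on $R$, $\delta$ and $N$.

**Step 1. Size of the perturbation.** Let $|\theta-\theta^0|\le R$, let $|\xi|=1$, and consider the parameters $\theta+u\xi$ for $|u|\le1$. Write $E_j(u,h)$ for the corresponding perturbation in (5). By (P2), $E_j$ and its partial derivatives in $(u,h)$ up to order three are bounded by
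$$d_j=L^{-1/2}\big(|\theta_j-\theta_j^0|+|\xi_j|\big)\zeta_j,\qquad\zeta_j=C(1+|\theta_j^0|)^C .$$
By Markov's inequality, $L^{-1}\sum_j\zeta_j^2\le C$ outside an event of probability $\delta/(2N)$. Cauchy–Schwarz then gives $\sum_jd_j\le C$ for all $\theta$ and $\xi$. This constant does not depend on $\rho$.

**Step 2. Removing the cutoff.** Apply Lemma 1 with failure probability $\delta/(2N)$, so that $1\le K\le C\rho^{1/8}$. Divide the layers into consecutive windows of length $n=\max\{1,\lfloor L/(2K)^4\rfloor\}$, the last possibly shorter. There are at most $2L/n$ windows, and $L/n\le CK^4$. Lemma 2 applies within each window, so
$$\max_{l\le L}|h_l-x|\le\frac{2L}n\,K\Big(\frac nL\Big)^{1/4}+2\sum_jd_j\le CK^4+C\le C\sqrt\rho .$$
Fix $\rho$ so large that the right side is below $\rho$. Then the true and truncated trajectories agree for all the parameters under consideration.

**Step 3. Derivatives.** Identity (5) with $k=0$ reads
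$$h_l(u)=\Phi_{0,l}(x)+\sum_{j\le l}U_{j,l}\big(u,h_{j-1}(u)\big),$$
where
$$U_{j,l}(u,h)=\int_0^1\mathrm D\Phi_{j,l}\big(\Phi_{j-1,j}(h)+vE_j(u,h)\big)\,E_j(u,h)\,dv .$$
Every term in a derivative of $U_{j,l}$ contains $E_j$ or one of its derivatives as a factor. By Lemma 1 and Step 1, the derivatives of $U_{j,l}$ up to order three are therefore bounded by $Cd_j$. For $n\le3$, differentiating $n$ times in $u$ gives
$$|h_l^{(n)}|\le C\sum_{j\le l}d_j\Big(|h^{(n)}_{j-1}|+Q_n\big(|h^{(1)}_{j-1}|,\dots,|h^{(n-1)}_{j-1}|\big)\Big)$$
with fixed polynomials $Q_n$. Since $\sum_jd_j\le C$, induction on $n$ and Grönwall's inequality give $|h_l^{(n)}(0)|\le C$.

This holds for every unit direction $\xi$. Polarization then bounds the symmetric multilinear maps $\nabla_\theta^nh_l$. ∎

## C. Proof of Theorem 4

In this appendix, constants may also depend on the data, the head and $\delta$. We say that a statement holds *with high probability* if its failure probability is at most a prescribed fraction of $\delta$ for all large $L$. Put $H=\nabla^2f_1[\nabla f_1,\nabla f_1]$, evaluated at $\theta^0$.

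**Lemma 3.** *For a ResNet with $\sigma_v>0$ and any $\delta>0$, there is $u>0$ such that for all large $L$,*
$$\mathbb P(|H|\le u)\le\delta,\qquad\sup_{z\in\mathbb R}\mathbb P\big(|\Theta(\theta^0)_{11}-z|\le u\big)\le\delta .$$

*Proof.* By (3), both quantities are polynomials in the Gaussian vector $q^0$. We find a direction in which their leading coefficients are bounded away from zero. Write $h_l=h_l(x_1;\theta^0)$.

**Step 1. A direction that moves the hidden states.** Fix a unit vector $v$ in the range of $P$. Direct differentiation gives
$$v^\top\mathrm D\mathrm{LN}(x_1)\,v\ge\epsilon\,\big(\epsilon+|Px_1|^2/D\big)^{-3/2}>0 .$$
Let $m=\lfloor\tau L\rfloor$ for a small fixed $\tau>0$. By Lemma 1 with $\rho=1$, the states and Jacobians in the first $2m$ layers are as close to $x_1$ and $I$ as we wish. Hence, with high probability,
$$v^\top\mathrm D\mathrm{LN}(h_l)\,\mathrm D\Phi_{j,l}(h_j)\,v\ge c\qquad(j\le l\le2m).$$

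Let $\phi_j\in\mathbb R^M$ be the vector of activations in block $j$, and put $\Sigma=\sum_{j\le m}|\phi_j|^2$. The states are close to $x_1$ and $G_{11}>0$, so the law of large numbers gives $\Sigma\ge cL$ with high probability.

Let $\omega$ be the unit direction that changes $V_j$ by $v\phi_j^\top/\sqrt\Sigma$ for $j\le m$ and changes nothing else. It lies in the $\vartheta$-space. For $m\le l<2m$,
$$\partial_\omega h_l=\frac1{\sqrt{L\Sigma}}\sum_{j\le m}|\phi_j|^2\,\mathrm D\Phi_{j,l}(h_j)\,v,\qquad\text{so}\qquad v^\top\partial_\omega\mathrm{LN}(h_l)\ge c_2>0 .$$
By Theorem 3, with high probability the first two parameter derivatives of every $\mathrm{LN}(h_l)$ are bounded by a constant $C_2$.

**Step 2. Selecting neurons.** Since $\phi$ is not affine, there is a nondegenerate compact interval $\mathcal I$ on which neither $\phi'$ nor $\phi''$ vanishes. Write the first row of $W_l$ as $(w_l',b_l)$, and let $z_l=w_l'^\top\mathrm{LN}(h_{l-1})+b_l$. For a large constant $A$, define at initialization
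$$\mathcal J=\{l\in(m,2m]:\ |w'_l-Av|\le1,\ z_l\in\mathcal I\}.$$
Because $\mathrm{LN}$ is bounded, each $l\in(m,2m]$ belongs to $\mathcal J$ with conditional probability at least some $p_A>0$, given the earlier layers. So $|\mathcal J|\ge p_Am/2$ with probability tending to one.

Keep $\mathcal J$ fixed and put
$$g(\vartheta)=\frac1{|\mathcal J|}\sum_{l\in\mathcal J}\phi\big(z_l(\vartheta)\big).$$
All derivatives of $g$ below are taken at $\vartheta^0$. In the rest of this step, $c$ and $C$ do not depend on $A$.

For $l\in\mathcal J$ we have $\partial_\omega z_l\ge Ac_2-C_2$. Since $\phi'$ has one sign on $\mathcal I$, it follows that $|\nabla g|\ge cA$ for large $A$. Let $\omega'=\nabla g/|\nabla g|$. Then $|\nabla g|$ is the average over $\mathcal J$ of $\phi'(z_l)\,\partial_{\omega'}z_l$. By Cauchy–Schwarz, the average of $(\partial_{\omega'}z_l)^2$ is at least $cA^2$. On the other hand, $|\partial^2_{\omega'}z_l|\le(A+3)C_2$. Since $\phi''$ has one sign on $\mathcal I$,
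$$|\partial^2_{\omega'}g|=\Big|\frac1{|\mathcal J|}\sum_{l\in\mathcal J}\Big(\phi''(z_l)(\partial_{\omega'}z_l)^2+\phi'(z_l)\,\partial_{\omega'}^2z_l\Big)\Big|\ge cA^2-CA .$$
Fix $A$ large enough. Then, with high probability,
$$|\mathcal J|\ge p_Am/2,\qquad|\nabla g|\ge1,\qquad\big|\nabla^2g[\nabla g,\nabla g]\big|\ge1. \tag{11}$$
The event (11) depends only on $\vartheta^0$, which is independent of $q^0$.

**Step 3. Anti-concentration.** Condition on a value of $\vartheta^0$ satisfying (11). Let $\xi$ be the unit vector in $q$-space whose entry in the first coordinate of $q_l$ is $|\mathcal J|^{-1/2}$ for each $l\in\mathcal J$. Condition also on the component of $q^0$ orthogonal to $\xi$. The remaining variable $X=\xi^\top q^0$ is $\mathcal N(0,\sigma_v^2)$.

By (3), the coefficient of $X$ in $f_1$ is $\beta g(\vartheta)$, where $\beta=\alpha\sqrt{|\mathcal J|/L}$ is bounded away from zero. The derivatives $\nabla_qf_1$ and $\nabla_q\nabla_\vartheta f_1$ do not depend on $q$, and $\nabla_q^2f_1=0$. Therefore:

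- $\Theta(\theta^0)_{11}$ is quadratic in $X$, with leading coefficient $\beta^2|\nabla g|^2$.
- $H$ is cubic in $X$, with leading coefficient $\beta^3\nabla^2g[\nabla g,\nabla g]$.

A monic polynomial of degree $k$ has modulus at most $u$ only within distance $u^{1/k}$ of one of its roots. Since $X$ has a bounded density, both conditional probabilities are at most $Cu^{1/3}$ for $u\le1$. Choose $u$ small. ∎

**Finishing the Proof of Theorem 4.** At $\theta^0$, put
$$Q=\langle\nabla\Theta_{11},\nabla\mathcal L\rangle=2\sum_n(f_n-y_n)\,\nabla^2f_1[\nabla f_1,\nabla f_n].$$
This is affine in $y_1$ with slope $-2H$. By Lemma 3 and the bounded density of $y_1$, there is $c_3>0$ such that $|Q|\ge c_3$ with high probability.

Also with high probability, $|r(\theta^0)|\le C$, and Theorem 3 bounds $\nabla\mathcal L$, $\nabla^2\mathcal L$, $\nabla\Theta_{11}$ and $\nabla^2\Theta_{11}$ by $C$ on the unit ball around $\theta^0$.

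For $t=\lceil s/\eta\rceil$ we have $s\le t\eta\le2s$. If $s$ is small, the iterates up to time $t$ stay within $Cs$ of $\theta^0$, and
$$|\theta^t-\theta^0+t\eta\nabla\mathcal L(\theta^0)|\le Cs^2 .$$
Taylor's formula gives
$$|\Theta(\theta^t)_{11}-\Theta(\theta^0)_{11}|\ge c_3s-Cs^2 .$$
Take $s$ small and $u=c_3s/2$. ∎

## D. Proof of Theorem 1

Write $h^i_l=h_l(x_i;\theta^0)$ and $\Gamma_l^{ij}=(\partial_\theta h_l^i)(\partial_\theta h_l^j)^\top\in\mathbb R^{D\times D}$. Then $\Gamma_0=0$ and $\Theta(\theta^0)_{ij}=a^\top\Gamma_L^{ij}a$.

For one block with parameter $\theta'$, put $A^i=\mathrm DF(\theta',h^i)$ and $N^i=\partial_{\theta'}F(\theta',h^i)$. By the chain rule, $Y_l=(h_l^i,\Gamma_l^{ij})_{i,j}$ is the Markov chain
$$Y_l=Y_{l-1}+L^{-1/2}\,\mathsf s(Y_{l-1},\theta_l^0)+L^{-1}\,\mathsf b(Y_{l-1},\theta_l^0),$$
where
$$\mathsf s=\big(F(\theta',h^i),\ A^i\Gamma^{ij}+\Gamma^{ij}A^{j\top}\big)_{i,j},\qquad\mathsf b=\big(0,\ A^i\Gamma^{ij}A^{j\top}+N^iN^{j\top}\big)_{i,j}.$$
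Since $\mathsf s$ is linear in $V$, it has mean zero.

We use the diffusion approximation theorem [22, Theorem 11.2.3]. Suppose that $L$ times the conditional mean and covariance of the increments of a chain converge locally uniformly to continuous coefficients. Suppose that $L$ times the probability of an increment above any fixed size tends to zero locally uniformly. If the limiting martingale problem is well posed, then the chain at step $L$ converges in law to the diffusion at time one.

Here the limiting generator is
$$(\mathbb E\,\mathsf b)\cdot\nabla+\tfrac12\,\mathbb E[\mathsf s\mathsf s^\top]:\nabla^2 .$$
The fourth moments of the increments are locally $O(L^{-2})$, which gives the condition on large increments. By (P2) the coefficients are smooth, the drift grows at most linearly, and the covariance grows at most quadratically. A smooth positive semidefinite matrix function has a locally Lipschitz square root [22, Theorem 5.2.3], so the martingale problem is well posed.

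Thus $\Theta(\theta^0)$ converges in distribution to $\Theta^\infty=[a^\top\Gamma^{ij}(1)a]_{i,j}$. Theorem 2 with $R=R_0$ and the portmanteau theorem give
$$\mathbb P\big(\lambda_{\min}(\Theta^\infty)\ge\mu^2/R_0^2\big)\ge1-\delta$$
for every $\delta$, so $\Theta^\infty$ is almost surely positive definite. If $\sigma_v>0$, apply Lemma 3 to each input and the portmanteau theorem to open intervals. Every atom of a diagonal entry then has mass at most $\delta$. Since $\delta$ is arbitrary, there are no atoms. ∎
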